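# Optimal Jarratt-Type Methods for Multiple Zeros from Inexact Values of a Function and Its Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the maximal order of deterministic methods that use $n\ge3$ inexact values of a holomorphic function or its first derivative near a zero of known multiplicity $m\ge2$. The starting error is at most $e$, each value has absolute error at most $e^\lambda$, and order is measured uniformly over functions with given bounds. We find the maximal order for every $\lambda>0$ and construct methods that attain it with at most one value of the function. For $m\ge3$, the Kung–Traub order $2^{n-1}$ is attainable if and only if $\lambda\ge(m+3)2^{n-3}$. For $n=3$, this shows that the known fourth-order Schröder-type family needs the least possible precision. We also find the exact accuracy at which a step can no longer improve the error exponent.

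**Keywords:** multiple zeros; optimal order of convergence; inexact evaluations; Jarratt-type methods; orthogonal polynomials

## 1. Introduction

Many computations lead to an equation

$$\Theta(x)=0 \tag{1}$$

whose solution $r$ has a known multiplicity $m\ge2$. Starting from Schröder's method, Behl et al. [1] obtained a two-parameter family of the form

$$y=x-\frac{2m}{m+2}\frac{\Theta(x)}{\Theta'(x)},\qquad x^+=x-\frac{\Theta(x)}{\Theta'(x)}\,Q\!\left(\frac{\Theta'(y)}{\Theta'(x)}\right), \tag{2}$$

with $Q$ rational. Their main theorem states that it has order four. Like Jarratt's method [2], it uses one value of $\Theta$ and two of $\Theta'$. Closely related schemes are due to Li et al. [3] and Zhou et al. [4].

Higher orders have also been studied. Behl et al. [5] proposed an eighth-order family. Ćebić and Ralević [6] proposed one that uses one value of $\Theta$ and three of $\Theta'$. Lee et al. [7] proposed a sixteenth-order family. Petković and Petković [8] explained how such schemes arise by applying methods for simple zeros to $\Theta^{1/m}$. For simple zeros, Kung and Traub [9] attained order $2^{n-1}$ with $n$ evaluations, and Colbrook [10] recently proved their conjecture that this order is maximal.

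These results assume exact values, which is a serious restriction at a multiple zero. An absolute error $\varepsilon$ hides the value of $\Theta$ on a disc of radius about $\varepsilon^{1/m}$, and the usual high-order schemes evaluate very close to $r$. Kahan [11] and Zeng [12] showed that knowing the multiplicities can restore good conditioning when the coefficients of a polynomial are given. Brent [13] studied order against precision for simple zeros. We know of no published determination of the best order at a multiple zero from inexact values of $\Theta$ and $\Theta'$.

We solve this problem for every $n\ge3$ and every precision exponent $\lambda$. Theorem 1 gives the methods, and Theorem 2 shows that no deterministic method with the same information has higher order. For $m\ge3$, order $2^{n-1}$ is attained from one value of $\Theta$ and $n-1$ values of $\Theta'$ with errors as large as $e^{(m+3)2^{n-3}}$. This exponent cannot be reduced. The fourth-order theorem of [1] corresponds to $n=3$ and exact values.

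Our methods use a priori bounds on $\Theta$, and they solve auxiliary algebraic equations that need no further evaluations. All results are local. We count evaluations only and regard the remaining arithmetic as exact.

Three ideas are borrowed. The doubling of accuracy by interpolation comes from [9]. The use of zeros of orthogonal polynomials as nodes, corrected after each evaluation, is due to Brent [14], who treated simple zeros and exact values. Keeping the root away from finitely many points determined by the queries is a device used by Colbrook [10].

## 2. Development of the Methods

Fix $m\ge2$, $n\ge3$, $M\ge2$ and $\lambda>0$. Let $\mathcal F_M$ consist of the functions $\Theta(t)=(t-r)^mg(t)$ such that $g$ is holomorphic in $|t-r|<1/M$, $|g|\le M$ and $|g(r)|\ge1/M$.

A *method* receives $x$ and $e$ with $|x-r|\le e$. It chooses $n$ nodes $z_1,\dots,z_n$ in this disc, one after another. At each node it asks for either $\Theta$ or $\Theta'$ and receives the answer with absolute error at most $e^\lambda$. It then returns $x^+$. Its rules are deterministic but otherwise arbitrary. It has *order* $p$ if

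$$|x^+-r|\le Ce^p$$

for all small $e$, uniformly in $\Theta\in\mathcal F_M$, in $x$ and in the errors.

Put $b_1=1$ and $b_i=2^{i-2}$ for $i\ge2$, so that $b_1+\dots+b_i=b_{i+1}$. For $\sigma\ge0$, put $a_i=\min\{\sigma,b_i\}$. For $m\ge3$, let $G(\sigma)$ be the largest of the following numbers.

- **(I)** $a_1+\dots+a_n$.
- **(II)** $\sum_{i\notin B}a_i+(2|B|-1)s$, where $\emptyset\ne B\subset\{2,\dots,n\}$, $\;0\le s\le\min_{i\in B}a_i$, and
$$(m-1)s\le(m-2)\sigma+\sum_{i\notin B}(a_i-s)_+ . \tag{3}$$
- **(III)** $\min\{(2n-1)s,\;1+(n-1)s\}$, where $s=\min\{1,(m-2)\sigma/(m-1)\}$.

For each $B$, the largest admissible $s$ is continuous and nondecreasing in $\sigma$. The same is therefore true of $G$, and $G(0)=0$. We define

$$p^*=\max\{1,G(\sigma)\},\qquad\text{where } G(\sigma)+(m-2)\sigma=\lambda. \tag{4}$$

For $m=2$, we define $p^*=\max\{1,\min\{\lambda,2^{n-1}\}\}$.

We now construct a method of order $p=G(\sigma)$, using an alternative that attains the maximum. For $m=2$, we use (I) with $\sigma$ chosen so that $p=\sum a_i=\min\{\lambda,2^{n-1}\}$. In both cases, $\lambda\ge p+(m-2)\sigma$.

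**Distances of the nodes.** Node $i$ will lie at distance about $e^{d_i}$ from $r$. Put $D_i=d_1+\dots+d_i$.

For type (I), take $d_i=a_i$ and evaluate $\Theta'$ at every node.

For type (II), put $K=|B|$ and $f=\min B$. If $K=1$ or $2s<\sigma$, then (II) does not exceed (I). Indeed, $s\le a_f$, and in the second case $2s\le a_i$ for the other $i\in B$. We may thus assume $K\ge2$ and $2s\ge\sigma$. The nodes indexed by $B$ form the *block* and have exponent $s$. The others have exponents $a_i$. We evaluate nodes $1,\dots,f$, then the remaining nodes outside the block, and finally the other $K-1$ block nodes. We renumber the nodes in this order. Note that $A:=\sum_{i\notin B}a_i\ge a_f\ge s$.

For type (III), all nodes belong to the block and have exponent $s$. Here $K=n$ and $A=0$.

For types (II) and (III), we evaluate $\Theta$ at $w=z_n$ and $\Theta'$ at the other nodes. In all three types,

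$$0<d_i\le\sigma,\qquad d_1,d_2\le1,\qquad d_{i+1}\le D_i,\qquad D_n\le p. \tag{5}$$

For type (II), the third inequality after node $f$ follows from $D_f\ge2s\ge\sigma$.

**Offsets.** Outside the block, put $\tau_i=-L_ie^{d_i}$. The constants $L_i\ge1$ will be chosen later, each at least twice the preceding one.

For the block, put $S=Le^s$ with a further constant $L\ge1$. Let $S_i=S$ in the block and $S_i=S+|\tau_i|$ outside it, and let $\alpha_i=S/S_i$. Let $\pi$ be the monic orthogonal polynomial of degree $K-1$ on $[0,1]$ for the weight

$$\varrho(v)=v^{m-1}\prod_{i\text{ outside the block}}(\alpha_iv+1-\alpha_i).$$

Let $u_1<\dots<u_{K-1}$ be its zeros, and put $u_K=1$. The $k$th block node has offset $\tau=Su_k$.

The parameters $\alpha_i$ lie in $[0,1]$. By compactness, the $u_k$ are uniformly separated from each other and from $0$. Hence, for small $e$ and $i\ne l$,

$$|\tau_i-\tau_l|\ge c\max\{|\tau_i|,|\tau_l|\},\qquad c=c(m,n)>0. \tag{6}$$

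**Estimates of the zero.** Given a centre $\zeta$, let $\hat q$ be the polynomial of degree less than $i$ for which $\int_\zeta^t(v-\zeta)^{m-2}\hat q(v)\,dv$ reproduces the first $i$ answers. Put $R_i(\zeta)=\hat q(\zeta)$. The equation $R_i(\zeta)=0$ says that this interpolant vanishes to order at least $m$ at $\zeta$.

With $x_0=x_1=x$ and a small constant $\theta$, the scheme is

$$z_i=x_{i-1}+\tau_i,\qquad R_i(x_i)=0,\quad |x_i-x_{i-1}|<2\theta\min_{l\le i}|\tau_l|\quad(i\ge2),\qquad x^+=x_n. \tag{7}$$

There are two modifications. For type (III), we keep $x_i=x$ for all $i<n$. For type (II), we correct the last $K-1$ nodes as follows.

Put $y_i=(z_i-\zeta)/S_i$ and

$$\mu_j=\int_0^{y_n}v^{m-1+j}\prod_{i<n}(\alpha_iv-y_i)\,dv .$$

In the *planned configuration* $z_i-\zeta=\tau_i$, we have $\mu_j=\int_0^1v^j\varrho\pi$, which vanishes for $0\le j\le K-2$. Before evaluating the $l$th block node, $2\le l\le K$, we take the current estimate as $\zeta$ and solve

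$$\mu_0=\dots=\mu_{K-l}=0 \tag{8}$$

for block nodes $l,\dots,K$. We then evaluate at the first of these.

**Lemma 1.** *In a neighbourhood of the planned configurations that depends only on $m$ and $n$, $|\mu_{-1}|$ is bounded below and each system (8) has a unique solution. This solution is a uniformly Lipschitz function of the remaining variables $\alpha_i,y_i$.*

**Proof.** Put $\pi_k=\pi/(v-u_k)$. Orthogonality gives

$$\pi_k(u_k)\int_0^1\varrho\pi_k=\int_0^1\varrho\pi_k^2>0,\qquad \pi(0)\int_0^1\frac{\varrho\pi}{v}=\int_0^1\frac{\varrho\pi^2}{v}>0. \tag{9}$$

Thus $\mu_{-1}\ne0$ at a planned configuration. For $0\le j\le K-2$, the derivative of $\mu_j$ with respect to the $k$th normalized block node, $k<K$, is

$$-\int_0^1v^j\varrho\pi_k=-u_k^j\int_0^1\varrho\pi_k .$$

Its derivative with respect to the last node is $\pi(1)\ne0$. The Jacobian of (8) is therefore a Vandermonde matrix times an invertible diagonal matrix. The implicit function theorem and compactness complete the proof. ∎

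**Theorem 1.** *Let $m\ge2$, $n\ge3$, $M\ge2$ and $\lambda>0$. For suitable constants $\theta,L_i,L$, the scheme (7) is defined for all small $e$ and has order $p$ on $\mathcal F_M$. Consequently, order $p^*$ is attainable with at most one value of $\Theta$.*

**Proof.** Below, $C_0$ denotes constants depending only on $m,n,M$. Constants in $O(\cdot)$ may also depend on $\lambda$ and the multipliers $L_i,L$.

We prove inductively that

$$|x_{i-1}-r|\le\theta\tau_*,\qquad \tau_*:=\min_{l\le i}|\tau_l|, \tag{10}$$

and that every estimate computed from $R_i$ has error $O(e^{D_i})$.

Assume (10) up to index $i$. Let $|\zeta-x_{i-1}|\le2\theta\tau_*$, and put $\eta=\zeta-r$. By (10) and Lemma 1,

$$|z_l-\zeta-\tau_l|\le C_0\theta|\tau_l|\qquad(l\le i).$$

For small $\theta$, the nodes therefore satisfy a separation estimate like (6), and $|z_l-\zeta|\asymp|\tau_l|$.

Define

$$h(t)=(t-\zeta)^{m-1}(t-\zeta+m\eta)g(t),\qquad q(t)=h'(t)/(t-\zeta)^{m-2}.$$

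Then $q$ is holomorphic and bounded on a fixed disc, and $q(\zeta)=m(m-1)g(\zeta)\eta$. The binomial theorem gives, at the nodes,

$$|\Theta-h|\le C_0|\eta|^2|\tau_l|^{m-2},\qquad |\Theta'-h'|\le C_0|\eta|^2|\tau_l|^{m-3}. \tag{11}$$

*Stages with derivative values only.* Let $F_l$ be the answers and $\ell_l$ the Lagrange polynomials of the nodes. Then

$$R_i(\zeta)=\sum_l\ell_l(\zeta)\frac{F_l}{(z_l-\zeta)^{m-2}},\qquad |\ell_l(\zeta)|\le C_0 .$$

The evaluation errors contribute $O(e^{\lambda-(m-2)\sigma})=O(e^p)$. The interpolation error for $q$ is $O(e^{D_i})$. By (5) and (11),

$$|R_i(\zeta)-m(m-1)g(\zeta)\eta|\le C_0|\eta|^2/\tau_*+O(e^{D_i}). \tag{12}$$

*The stage with the value of $\Theta$.* Let $\omega(t)=\prod_{l<n}(t-z_l)$, and let $\ell_l$ now belong to these $n-1$ nodes. Adding a multiple of $\omega$ to the Lagrange interpolant gives

$$R_n(\zeta)=c_nF_n+\sum_{l<n}\frac{c_lF_l}{(z_l-\zeta)^{m-2}},$$

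where

$$c_n=\frac{\omega(\zeta)}{\int_\zeta^w(t-\zeta)^{m-2}\omega\,dt},\qquad c_l=\ell_l(\zeta)-c_n\int_\zeta^w(t-\zeta)^{m-2}\ell_l\,dt .$$

The denominator of $c_n$ equals $\mu_{-1}S^{m-1}\prod_{l<n}S_l$. Hence

$$|c_n|\le C_0S^{1-m}\prod_{l<n}|\tau_l|/S_l .$$

On the segment of integration, $|\ell_l|\le C_0\prod_{k<n}S_k/|\tau_k|$, so $|c_l|\le C_0$.

Since $|\tau_l|/S_l=O(e^{(d_l-s)_+})$, condition (3), or the definition of $s$ in (III), gives $|c_n|e^\lambda=O(e^p)$. The evaluation errors thus contribute $O(e^p)$ in total. The remainders (11) contribute at most $C_0|\eta|^2/\tau_*$.

It remains to apply the formula to the exact values of $h$. Write $q$ as its Lagrange interpolant plus $\omega\beta$, where $\beta$ is holomorphic and bounded on a fixed disc. The formula then differs from $q(\zeta)$ by

$$c_n\int_\zeta^w(t-\zeta)^{m-2}\omega(t)\bigl(\beta(t)-\beta(\zeta)\bigr)dt=O\bigl(e^{A+(K-1)s}\bigr)\Bigl(S^K+\sum_{j=0}^{K-2}S^{j+1}|\mu_j|\Bigr). \tag{13}$$

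For type (III), $\mu_j=O((e+|\eta|)/S)$. Hence (13) is $O(e^p)+o(1)|\eta|$.

For type (II), $\mu_j$ is last set to zero at stage $l=K-j$ of (8). The centres used from that stage on have error $O(e^{A+(l-1)s})=O(S^l)$. A change $\delta$ in the centre changes each $y_i$ by at most $|\delta|/S$. Moreover, the solution at one stage solves the next, smaller system for the old centre. By Lemma 1, all later corrections of the normalized nodes are $O(S^{l-1})$. Thus

$$\mu_j=O\bigl(S^{K-1-j}+|\eta|/S\bigr),$$

and (13) is again $O(e^p)+o(1)|\eta|$. In both types,

$$|R_n(\zeta)-m(m-1)g(\zeta)\eta|\le C_0|\eta|^2/\tau_*+o(1)|\eta|+O(e^p). \tag{14}$$

*Completion of the induction.* For small $e$, we have $m(m-1)|g(\zeta)|\ge1/M$. Fix $\theta$ so small that also $3C_0\theta\le1/(4M)$.

On the boundary of the disc in (7), $\theta\tau_*\le|\eta|\le3\theta\tau_*$. Also $e^{D_i}=o(\tau_*)$ for $i\ge2$. By (12), (14) and Rouché's theorem, $R_i$ has exactly one zero in the disc. At this zero, the terms containing $\eta$ on the right can be absorbed on the left. This gives $|x_i-r|=O(e^{D_i})$, and $|x_n-r|=O(e^p)$ at the last stage.

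For $i<n$, the constant in this bound depends only on multipliers already used. Since $d_{i+1}\le D_i$, a new multiplier can be chosen so large that $|x_i-r|\le\theta|\tau_{i+1}|$. For earlier offsets and later block offsets, the corresponding inequality holds for small $e$, because their exponents are strictly less than $D_i$.

For the first two nodes, and throughout type (III), (10) follows from $d_i\le1$ by taking the multipliers large. This closes the induction. If $p<1$, returning $x$ gives order $p^*=1$. ∎

## 3. Optimality of the Methods

We construct two functions that admit the same answers but have different zeros. All quantities in this section depend on $e$.

Along a sequence $e\to0$, define the *depth*

$$\operatorname{dep}z=\lim\frac{\log|z|}{\log e}\in[-\infty,\infty].$$

We pass to subsequences whenever necessary for these limits to exist. Larger depth means smaller modulus.

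A *test polynomial at $\zeta$* is a polynomial $P$ of degree at most $2n$ with $P(\zeta)=1$. We associate with it

$$h=(t-\zeta)^{m-1}P,\qquad q=h'/(t-\zeta)^{m-2}.$$

Its *values* are $h(z_i)$ at nodes where $\Theta$ is requested (*value nodes*) and $h'(z_i)$ at the others (*derivative nodes*). Its *cost* is $-\operatorname{dep}\|P\|$, where $\|\cdot\|$ is the Euclidean norm of the coefficients about $x$. Factoring $P$ shows that the cost is the sum of $(\operatorname{dep}(\xi-\zeta))_+$ over its zeros $\xi$.

The first lemma is a form of the classical relation between zeros and the Newton polygon [15].

**Lemma 2.** *Let $P\ne0$ have degree at most $2n$, and let $(t^{m-1}P)'=t^{m-2}q$. The zeros of $P$ and of $q$ have the same depths, counted with multiplicity.*

**Proof.** The coefficients satisfy $q_j=(m-1+j)P_j$. For $R>0$, the modulus of the leading coefficient of $P$ times $\prod_{P(\xi)=0}\max\{R,|\xi|\}$ is within constant factors of $\max_j|P_j|R^j$. The same holds for $q$. Hence

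$$\sum_{P(\xi)=0}\log\max\{R,|\xi|\}-\sum_{q(\xi)=0}\log\max\{R,|\xi|\}$$

is bounded uniformly in $R$. Between the $k$th smallest moduli of the two zero sets, its derivative with respect to $\log R$ has constant sign and modulus at least one. These moduli are therefore within constant factors of each other. ∎

**Lemma 3.** *Let $\Theta=(t-r)^mg$, where $\deg g<2n$ and $\|g\|\le2$. Suppose that at each $\zeta\in[r,r+\eta]$ there is a test polynomial with norm at most $N$ and specified values of modulus at most $\nu$. If $|\eta|N=o(1)$, there is a function $(t-r-\eta)^m\tilde g$ with $\deg\tilde g<2n$ and $\|\tilde g-g\|=o(1)$, whose corresponding values differ from those of $\Theta$ by $O(|\eta|\nu)$.*

**Proof.** Put $\zeta=r+y\eta$ for $0\le y\le1$. Choose the admissible polynomial $P_y$ of least norm. It is semialgebraic in $y$, and hence piecewise continuous. Solve the linear differential equation

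$$\partial_yg_y(t)=m\eta\,\frac{g_y(t)-g_y(\zeta)P_y(t)}{t-\zeta},\qquad g_0=g,$$

in the polynomials of degree less than $2n$. Its operator has norm $O(|\eta|N)$, so $\|g_y-g\|=o(1)$. Furthermore,

$$\partial_y\bigl[(t-\zeta)^mg_y\bigr]=-m\eta\,g_y(\zeta)(t-\zeta)^{m-1}P_y .$$

Integrating over $y$ proves the claim with $\tilde g=g_1$. ∎

For $2\le K\le n$ and $0\le J\le2n$, let $\pi_{K,J}$ be the monic orthogonal polynomial of degree $K-1$ for the weight $v^{m-1+J}$ on $[0,1]$. Let $U$ consist of $1$ and all their zeros. The first two nodes determine the finite set

$$Z=\left\{\frac{u'z_1-uz_2}{u'-u}:\ u,u'\in U,\ u\ne u'\right\}.$$

**Lemma 4.** *Consider $k\ge2$ nodes. Suppose either that $\sigma=\infty$ and $k\le n$, or that $0<\sigma<\infty$, $k=n$ and $m\ge3$. Assume*

$$d_i:=\min\{\sigma,\operatorname{dep}(z_i-\zeta)\}\le a_i,\qquad \operatorname{dep}\operatorname{dist}(\zeta,Z)\le1. \tag{15}$$

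*If $\sigma=\infty$, there is a test polynomial of cost at most $2^{k-1}$ whose values vanish.*

*If $\sigma<\infty$, there is one of cost at most $G(\sigma)$ whose values have depth at least $(m-2)\sigma$, except possibly in the following situation.*

**(E)** *All $z_i-\zeta$ have the same depth $s<1$, and there is exactly one value node $w$. The ratios $(z_i-\zeta)/(w-\zeta)$ for the other nodes tend to the $n-1$ zeros of $\pi_{n,0}$. Also,*

$$G(\sigma)\ge(n-1)s+\max\{1,(n-1)s\}.$$

**Proof.** Translate so that $\zeta=0$.

*Step 1: a first test polynomial.* Call a derivative node *active* if its depth is less than $\sigma$. Call a value node of depth $\delta$ active if

$$(m-1)\delta<(m-2)\sigma+\sum_{\text{active derivative nodes}}(d_i-\delta)_+ . \tag{16}$$

For $\sigma=\infty$, all nodes are active. Every active node has depth less than $\sigma$. Every inactive value node is deeper than every active value node.

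Call an active derivative node *heavy* if an active value node has the same depth. Call all other nodes *light*.

Let $W$ be monic, with a simple factor for each active value node and a double factor for each heavy node. Let $V$ be monic, with a simple factor for each active light derivative node. By counting dimensions, there is $P=WP_1\ne0$ with $\deg P_1\le\deg V$ and $V\mid q$.

The zeros of $V$ and $W$ have no depth in common. Lemma 2 therefore shows that the zeros of $P_1$ have exactly the depths of those of $V$. In particular, we can normalize $P(0)=1$. The cost is at most

$$T=\sum_{\text{light}}d_i+2\sum_{\text{heavy}}d_i .$$

The values at active nodes vanish. At an inactive derivative node $z$, no zero of $q$ is deeper than $z$. Since $q(0)=m-1$, we get $\operatorname{dep}h'(z)\ge(m-2)\sigma$.

At an inactive value node of depth $\delta$, the only deeper zeros of $P$ are those corresponding to $V$. Thus $\operatorname{dep}h(z)$ is at least $(m-1)\delta$ minus the sum in (16). This is at least $(m-2)\sigma$.

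*Step 2: at least two light nodes have $d_i\le1$.* If there are no heavy nodes, then $T\le\sum a_i$. Otherwise, let $s$ be the largest depth of a heavy node, and let $w$ be an active value node of that depth.

Sort the nodes by increasing $d_i$, with value nodes first in a tie. Then rearrange those with $d_i\le1$ so that positions 1 and 2 are light and $w$ is not in position 1. Both operations preserve $d_i\le a_i$.

Every heavy node now satisfies $2d_i\le b_i$. If $d_i\le1$, this follows from $i\ge3$. Otherwise, a value node of the same depth occupies a position $j$ with $3\le j<i$, and $d_i\le b_j\le b_i/2$. For $\sigma=\infty$, we conclude that $T\le\sum_{i\le k}b_i=2^{k-1}$.

For finite $\sigma$, let $B$ consist of the position of $w$ and the heavy positions with $2d_i>a_i$. At these heavy positions, $a_i<b_i$, so $a_i=\sigma\ge s$. Thus $1\notin B$, $s\le\min_Ba_i$, and

$$T\le\sum_{i\notin B}a_i+(2|B|-1)s.$$

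No node in $B$ is deeper than $s$, so (16) for $w$ implies (3). Hence $T\le G(\sigma)$.

*Step 3: at most one light node has $d_i\le1$.* In the original numbering, $d_1,d_2\le1$. The nodes with $d_i\le1$ must therefore consist of one active value node $w$ and $K-1\ge1$ heavy nodes. They have a common depth $s\le1$ and include $z_1$ and $z_2$.

Form $W$ and $V$ from the other nodes only, and put $J=\deg W+\deg V$. Let $\omega$ be the monic polynomial of the $K-1$ heavy nodes. For $1\le j\le K-1$, put $\chi_j=(t-jw)^{K-2}$. By counting dimensions, there is $P=WP_1\ne0$ with

$$\deg P_1\le\deg V+2K-2,\qquad V\omega\chi_j\mid q,\qquad h(w)=0 .$$

By Lemma 2, $P$ has $J$ zeros with the depths of those of $WV$, which exceed 1. It has $2K-3$ zeros of depth $s$, and at most one further zero $\xi$.

Suppose first that $\sigma\ge1$. If, for some $j$, the zero $\xi$ is absent or has depth at most 1, normalize $P(0)=1$. The estimates at inactive nodes remain valid, since these nodes have $d_i>1$. The cost is at most $T-2s+1$. This is the sum $T$ for the list in which one heavy node of depth $s$ is replaced by a light node of depth 1. The inequalities $d_i\le a_i$ persist, as does (16) for active value nodes. Step 2 therefore bounds this cost as required.

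Otherwise, for each $j$, $q$ is a constant multiple of $Y\omega\chi_j$, where $Y$ is monic of degree $J+1$ and all its zeros have depth greater than 1. Put $\hat\omega(v)=w^{1-K}\omega(wv)$. Its coefficients have nonnegative depth. Substituting $t=wv$ in $\int_0^wt^{m-2}q\,dt=0$ gives

$$\operatorname{dep}\int_0^1v^{m-1+J}\hat\omega(v)(v-j)^{K-2}dv>1-s\qquad(1\le j\le K-1). \tag{17}$$

The polynomials $(v-j)^{K-2}$ form a basis of those of degree at most $K-2$. Hence the coefficients of $\hat\omega-\pi_{K,J}$ have depth greater than $1-s\ge0$.

The zeros of $\pi_{K,J}$ are simple and lie in $(0,1)$. Thus $z_1/w$ and $z_2/w$ differ from distinct elements $u,u'\in U$ by quantities of depth greater than $1-s$. It follows that $\operatorname{dep}(u'z_1-uz_2)>1$, contrary to (15).

Finally, suppose that $\sigma<1$. Then $K=n$, $J=0$, and $(m-1)s<(m-2)\sigma$. Alternative (II) with $B=\{2,\dots,n\}$ gives $G(\sigma)\ge(2n-2)s$. We are done if some $\xi$ is absent or has depth at most $s$.

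Otherwise, the argument for (17), with the lower bound 0 in place of $1-s$, gives $\hat\omega\to\pi_{n,0}$. We are also done, by Step 1, if $G(\sigma)\ge(2n-1)s$. In the remaining case, (III) gives $G(\sigma)\ge1+(n-1)s$, and (E) holds. ∎

**Theorem 2.** *Let $m\ge2$, $n\ge3$, $M\ge2$ and $\lambda>0$. No deterministic method using $n$ values of $\Theta$ or $\Theta'$, with absolute errors up to $e^\lambda$, has order greater than $p^*$ on $\mathcal F_M$.*

**Proof.** Lemma 4 applies to arbitrary choices $\zeta=\zeta(e)$. Its bounds therefore hold uniformly, up to factors $e^{o(1)}$, on any disc where its hypotheses hold and (E) does not occur. Indeed, a sequence of points violating a bound by a fixed power of $e$ would contradict the lemma.

*Choice of the answers.* We construct $\Theta_i=(t-r_i)^mg_i$, with $g_i=1+o(1)$, such that the first $i$ nodes generated by its exact values satisfy

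$$|z_l-r_i|\ge e^{b_l+o(1)}\quad(l\le i),\qquad \operatorname{dist}(r_i,Z)\ge e^{1+o(1)}\quad\text{if }i\ge2. \tag{18}$$

Take $g_1=1$, and choose $r_1\in\{x,x+e/2\}$ at distance at least $e/4$ from $z_1$.

Given $\Theta_i$, its first $i$ values determine $z_{i+1}$. Consider the disc of radius $e^{b_{i+1}}/\log(1/e)$ about $r_i$. Conditions (18) hold throughout this disc. At each of its points, there is a test polynomial with vanishing first $i$ values and norm at most $N=e^{-b_{i+1}-o(1)}$. For $i\ge2$, this is Lemma 4 with $\sigma=\infty$. For $i=1$, take $P$ or $q$ proportional to $t-z_1$.

By Lemma 3, we can move the zero anywhere within distance

$$\min\{e^{b_{i+1}},1/N\}/\log(1/e)=e^{b_{i+1}+o(1)}$$

without changing these $i$ values. Choose $r_{i+1}$ a fixed fraction of this distance away from $z_{i+1}$ and, if $i=1$, from $Z$. This proves (18) for $i+1$. For small $e$, all these functions belong to $\mathcal F_M$ and satisfy $|x-r_i|\le e$.

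*The last displacement.* Let $m\ge3$, define $\sigma$ by (4), and fix any $p'>p^*$. Conditions (15) hold for $|\zeta-r_n|\le e^{p'}$. Indeed, the condition on $d_i$ is automatic when $b_i\ge\sigma$, while otherwise $b_i=a_i\le G(\sigma)<p'$. The condition on $Z$ persists because $p'>1$.

Suppose that (E) does not occur. Lemmas 3 and 4 allow us to move the zero by $e^{p'}$ while changing the $n$ values by at most

$$e^{p'+(m-2)\sigma-o(1)}\le e^\lambda .$$

The exact values of $\Theta_n$ are then admissible answers for both functions. The method returns the same point for both, so one of its errors is at least $e^{p'}/2$.

*The exceptional situation.* Suppose that (E) occurs along a sequence, and restrict to that sequence. Put $\kappa=\max\{1,(n-1)s\}>s$. The common depth and the limiting ratios in (E) are unchanged for all centres $\zeta$ with $\operatorname{dep}(\zeta-r_n)>s$. Let $\omega$ be the monic polynomial of the derivative nodes.

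At every such centre, a test polynomial of cost at most $(n-1)s$ annihilates the first $n-1$ values. If $z_n=w$, take $q$ proportional to $\omega$. Otherwise, put $\omega_1=\omega/(t-z_n)$ and take $q$ proportional to

$$\omega_1(t)\bigl(N_1-N_0(t-\zeta)\bigr),\qquad N_j=\int_\zeta^w(t-\zeta)^{m-2+j}\omega_1\,dt .$$

By the first identity in (9), $|N_1|\asymp|w-\zeta|^{m+n-2}$, whereas $N_0=O(|w-\zeta|^{m+n-3})$. The additional zero, if present, thus has depth at most $s$. Lemma 2 gives the stated cost.

Lemma 3 now lets us move $r_n$ by some $\eta=o(e)$ of depth $\kappa$ without changing the first $n-1$ values. In particular, all $n$ queries remain the same. Define

$$I_j(\zeta)=\int_\zeta^w(t-\zeta)^{m-2+j}\omega(t)\,dt .$$

We have $I_1'=-(m-1)I_0$. By the second identity in (9),

$$I_0(\zeta)=(c+o(1))(w-r_n)^{m+n-2},\qquad c\ne0,$$

uniformly for the centres under consideration. Hence $|I_1/I_0|\ge|\eta|/2$ at one of the two points $r_n$, $r_n+\eta$. Call this point $r'$.

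Since $p'>G(\sigma)\ge\kappa$, we have $|I_1/I_0|\ge|\eta|/4$ throughout $|\zeta-r'|\le e^{p'}$. On this disc, take $q$ proportional to $\omega(t)(t-\zeta-I_1/I_0)$. All $n$ values vanish, and the cost is at most $(n-1)s+\kappa\le G(\sigma)$.

Starting from the function with zero $r'$, Lemma 3 gives a second function with the same $n$ values and a zero at distance $e^{p'}$. Again one error is at least $e^{p'}/2$. Since $p'>p^*$ was arbitrary, the theorem follows for $m\ge3$.

*Double zeros.* For $m=2$, the last displacement with $\sigma=\infty$ excludes orders above $2^{n-1}$. With $\eta=\min\{e,e^\lambda\}/4$, the functions $(t-x)^2$ and $(t-x-\eta)^2$ admit the same answers at all nodes. This excludes orders above $\max\{1,\lambda\}$. ∎

## 4. Particular Forms

Throughout this section, $m\ge3$.

**Case 1. The Kung–Traub order.** *We have $p^*\le2^{n-1}$, with equality if and only if*

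$$\lambda\ge(m+3)2^{n-3}. \tag{19}$$

Alternative (I) equals $2^{n-1}$ exactly when $\sigma\ge2^{n-2}$. Alternative (III) is at most $n<2^{n-1}$. In (II), with $K=|B|$ and $f=\min B$,

$$(2K-1)s\le(2^K-1)b_f\le\sum_{i\in B}b_i .$$

Thus (II) is at most $2^{n-1}$. Equality requires $K\le2$, consecutive indices in $B$, $s=b_f$, and $a_i=b_i$ outside $B$.

If $\sigma<2^{n-2}$, these conditions force $B=\{n-1,n\}$ and $s=2^{n-3}$. Condition (3) becomes $(m-1)2^{n-3}\le(m-2)\sigma$. This choice is admissible whenever that inequality holds, and $(m-1)/(m-2)\le2$. Substitution in (4) gives (19).

**Case 2. Stationary iterations.** At order $2^{n-1}$, the bound $e$ need not be supplied. Let $\lambda=(m+3)2^{n-3}$, and suppose that the evaluation errors are at most $|x-r|^\lambda$.

(i) For $n=3$, take any fourth-order scheme (2) with $Q$ finite at $(m/(m+2))^{m-1}$. The errors change $\Theta(x)/\Theta'(x)$ and $y$ by $O(|x-r|^4)$. They change the argument of $Q$ by $O(|x-r|^3)$. The order therefore remains four.

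(ii) For $n\ge4$, use type (II) with $B=\{n-1,n\}$ and $s=2^{n-3}$, but begin at $z_1=x$. A constant multiple $e$ of $|F_1|^{1/(m-1)}$ satisfies $ce\le|x-r|\le e$, where the constants depend on $m$ and $M$. For a sufficiently small constant $\gamma>0$, put

$$z_2=x+\gamma e,\qquad x_2=x-\frac{\gamma e}{(F_2/F_1)^{1/(m-1)}-1}.$$

The principal root here equals $\frac{z_2-r}{x-r}(1+O(e))$. Hence $x_2-r=O(e^2)$.

Continue with (7) from $i=3$, omitting $l=1,2$ from its minimum. The first two nodes have distance comparable to $e$ from $r$ and from each other, while all later offsets are $O(e^2)$. The required separation therefore holds, with $\tau_l=z_l-r$ for $l=1,2$ in the estimates.

In the planned weight, take $\alpha_1=\alpha_2=0$. In $\mu_j$, use the exact factors $1+Sv/(\zeta-z_l)$ for $l=1,2$. These tend to 1, and a change $\delta$ in the centre changes their coefficients by $O(|\delta|/S)$. Lemma 1 and the proof of Theorem 1 thus apply.

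We obtain a stationary iteration without memory, using one value of $\Theta$ and $n-1$ values of $\Theta'$, with

$$|x^+-r|\le C|x-r|^{2^{n-1}}\qquad\text{on }\mathcal F_M. \tag{20}$$

No stationary method achieves (20), uniformly on $\mathcal F_M$, with a smaller $\lambda$. Otherwise, starting it at $x+2e$, whose distance from $r$ lies in $[e,3e]$, would contradict Case 1.

**Case 3. Three evaluations.** For $n=3$, only $B=\{2,3\}$ can improve on (I). It has $s=\min\{a_1,((m-2)\sigma+a_1)/m\}$, and its value is at least (I). Solving (4) for this alternative and for (III) gives $p^*=\max\{1,p_2,p_3\}$, where

$$p_2=\min\left\{4,\ 1+\frac{3\lambda}{m+3},\ \frac{(4m-3)\lambda}{(m-1)(m+3)}\right\},\qquad p_3=\min\left\{3,\ 1+\frac{2(\lambda-1)}{m+1},\ \frac{5\lambda}{m+4}\right\}.$$

**Case 4. Limiting accuracy.** For $\sigma\le1$, all $a_i$ equal $\sigma$. With $k=n-|B|$, the largest $s$ in (3) is $\sigma(k+m-2)/(k+m-1)$. Put

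$$\Lambda=\max\left\{n,\ \max_{0\le k\le n-1}\left[k+(2n-2k-1)\frac{k+m-2}{k+m-1}\right]\right\},$$

where $k=0$ accounts for (III). Then $G(\sigma)>1$ exactly when $\Lambda\sigma>1$. Equivalently, $p^*>1$ exactly when $\lambda>1+(m-2)/\Lambda$.

Suppose now that all values have a fixed absolute error $\varepsilon$. A step starting from the bound $e=\varepsilon^\gamma$ can guarantee a larger exponent of $\varepsilon$ if and only if

$$\gamma<\gamma_n:=\frac{\Lambda}{\Lambda+m-2}. \tag{21}$$

For any fixed $0<\gamma<\gamma_n$, we may repeat the method with $\lambda=1/\gamma$ as long as $e^\lambda\ge\varepsilon$. From a sufficiently small initial bound, this reaches accuracy $\varepsilon^\gamma$. In particular, $\gamma_3=3/4$ for $m=3$, and $\gamma_3=5/(m+4)$ for $m\ge4$.

## 5. Numerical Results

Table 1 evaluates (19) and (21) for multiplicities that occur in the test functions of [1]. Its entries are exact exponents. We report no floating-point experiments.

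For comparison, consider a scheme whose last node is the preceding optimal iterate, at distance about $e^{2^{n-2}}$ from $r$. To first order, an error $e^\lambda$ there changes $\Theta^{1/m}$ by $e^{\lambda-(m-1)2^{n-2}}$. Order $2^{n-1}$ then calls for $\lambda\ge(m+1)2^{n-2}$. If the last value is of $\Theta'$, the corresponding count is $m2^{n-2}$. These two sensitivity counts are included only for comparison and are not used in any proof.

**Table 1.** Precision exponents for order eight ($n=4$), and limiting accuracy exponents.

| $m$ | Count, last value $\Theta$ | Count, last value $\Theta'$ | Least $\lambda$, by (19) | $1/m$ | $\gamma_3$ | $\gamma_4$ |
|---|---|---|---|---|---|---|
| 3 | 16 | 12 | 12 | 1/3 | 3/4 | 13/16 |
| 5 | 24 | 20 | 16 | 1/5 | 5/9 | 7/11 |
| 10 | 44 | 40 | 26 | 1/10 | 5/14 | 7/16 |
| 20 | 84 | 80 | 46 | 1/20 | 5/24 | 7/26 |

**Remark 1.** For large $m$, (19) is about half of either count. The saving comes from the block: its two nodes stay at distance about $e^{2^{n-3}}$ from $r$, and orthogonality supplies the missing accuracy.

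**Remark 2.** In Case 2(ii), knowledge of $M$ can be removed at the price of an $o(1)$ in the exponent. Every holomorphic function with an $m$-fold zero belongs to $\mathcal F_M$ for all large integers $M$. Let $C_M$ be the constant in (20). Choose $\delta_M\downarrow0$ so rapidly that $|x-r|^{m-1}\le M\delta_M$ places $x$ in the range of (20) and gives $C_M|x-r|^{1/M}\le1$. Use the largest $M$ with $|F_1|\le\delta_M$. For each fixed function, $M\to\infty$ as $x\to r$, and eventually $|F_1|\ge|x-r|^{m-1}/M$. Hence $|x^+-r|\le|x-r|^{2^{n-1}-o(1)}$.

## 6. Concluding Remarks

We have determined the maximal order, uniformly on $\mathcal F_M$, of deterministic methods that use $n\ge3$ inexact values of $\Theta$ and $\Theta'$ at a zero of known multiplicity $m\ge2$. One value of $\Theta$ always suffices. For $m\ge3$, the fourth-order family of [1] is the first member of a sequence of methods of order $2^{n-1}$, each of which works at the least possible precision exponent $(m+3)2^{n-3}$. We have not treated higher derivatives, unknown multiplicity, or the arithmetic cost of the auxiliary equations.

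## References

1. Behl, R.; Alsolami, A.J.; Pansera, B.A.; Al-Hamdan, W.M.; Salimi, M.; Ferrara, M. A new optimal family of Schröder's method for multiple zeros. *Mathematics* **2019**, *7*, 1076.
2. Jarratt, P. Some efficient fourth order multipoint methods for solving equations. *BIT* **1969**, *9*, 119–124.
3. Li, S.; Liao, X.; Cheng, L. A new fourth-order iterative method for finding multiple roots of nonlinear equations. *Appl. Math. Comput.* **2009**, *215*, 1288–1292.
4. Zhou, X.; Chen, X.; Song, Y. Constructing higher-order methods for obtaining the multiple roots of nonlinear equations. *J. Comput. Appl. Math.* **2011**, *235*, 4199–4206.
5. Behl, R.; Cordero, A.; Motsa, S.S.; Torregrosa, J.R. An eighth-order family of optimal multiple root finders and its dynamics. *Numer. Algorithms* **2018**, *77*, 1249–1272.
6. Ćebić, D.; Ralević, N.M. A new optimal eighth-order family of multiple root finders. *J. Korean Math. Soc.* **2022**, *59*, 1067–1082.
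7. Lee, M.-Y.; Kim, Y.I.; Neta, B. A generic family of optimal sixteenth-order multiple-root finders and their dynamics underlying purely imaginary extraneous fixed points. *Mathematics* **2019**, *7*, 562.
8. Petković, M.S.; Petković, L.D. On root-ratio multipoint methods for finding multiple zeros of univariate functions. arXiv:1809.09518, 2018.
9. Kung, H.T.; Traub, J.F. Optimal order of one-point and multipoint iteration. *J. ACM* **1974**, *21*, 643–651.
10. Colbrook, M.J. Adversarial Wronskians: A proof of the Kung–Traub conjecture. arXiv:2610.40660, 2026.
11. Kahan, W. *Conserving Confluence Curbs Ill-Condition*; Technical Report 6; University of California, Berkeley, 1972.
12. Zeng, Z. Computing multiple roots of inexact polynomials. *Math. Comp.* **2005**, *74*, 869–903.
13. Brent, R.P. Multiple-precision zero-finding methods and the complexity of elementary function evaluation. In *Analytic Computational Complexity*; Academic Press, 1976; arXiv:1004.3412.
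14. Brent, R.P. Some high-order zero-finding methods using almost orthogonal polynomials. *J. Austral. Math. Soc. Ser. B* **1975**, *19*, 1–29.
15. Ostrowski, A. Recherches sur la méthode de Graeffe et les zéros des polynômes et des séries de Laurent. *Acta Math.* **1940**, *72*, 99–257.
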